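# Sharp Stable Forward Propagation for OT-Transformers without Convexity or a Regularization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kan, Li, Zhang, Sahai, Osher and Katsoulakis proved stable forward propagation for Transformers trained to optimality with an optimal transport penalty. Their theorem needs a loss that is convex in the terminal hidden state and a regularization strength $\lambda>TL^2$. We remove both hypotheses and determine the optimal constants. For affine output layers, we find the best stability constant for every $\lambda>0$. For an arbitrary Lipschitz output layer, which may contain layer normalization or a decoder, we prove the stability inequality against all perturbations at once, outside an exceptional set of data. Our bound on the probability of that set has two terms, and both are optimal, including their constants. We also treat velocity fields that cannot see the target, and networks that are trained only approximately.

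## 1 Introduction

An OT-Transformer [1] uses Transformer blocks as the velocity of a differential equation on $[0,T]$. During training, its kinetic energy is penalized with weight $\lambda$. The main theorem of [1] says that this optimal transport (OT) penalty yields *stable forward propagation* [5]. Let $\tau=T/\lambda$, and let the output layer be linear with norm $L$. Then the optimal outputs for two input-target pairs satisfy

$$
\|\tilde y_1-\tilde y_2\|\le K\big(L\|x_1-x_2\|+\tau L^2\|y_1-y_2\|\big) \tag{1}
$$

with $K=(1-\tau L^2)^{-1}$, provided that $\lambda>TL^2$ [1, Theorem 2].

This factor diverges at the threshold, and the theorem says nothing below it. The theorem also requires a convex loss, which excludes general encoder-decoder models; the authors list this as a limitation. Our main result needs neither hypothesis. In simplified form, it reads as follows.

**Theorem (Stable Forward Propagation).** *Let $\lambda>0$. Put $\beta=1$ for regression and $\beta=\frac12$ for classification. For every $L$-Lipschitz output layer, inequality (1) holds simultaneously for all $(x_2,y_2)$, except on a set of data $(x_1,y_1)$ of probability at most*

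$$
1-\Big(1-\frac{2\beta}{K}\Big)^N+\frac{2\beta}{K}\sqrt{2\tau J\mathcal I},\qquad K>2\beta .
$$

*Here $N$ is the dimension of the hidden state, $J$ is at most the optimal training objective, and $\mathcal I$ is the Fisher information of the inputs given the target. Neither term can be reduced. For affine output layers there is no exceptional set, and the best factor $K$ is explicit and smaller than $\beta$.*

The contributions are the following.

- **No threshold.** In the setting of [1], we obtain the optimal factor for every $\lambda>0$ (Theorem 1).
- **No convexity.** We prove the estimate above (Theorem 2) and construct output layers that attain it in the limit (Theorem 3).
- **No access to the target.** The optimal velocity computed in [1] depends on the target, whereas a deployed network does not. We compute the optimal value under this constraint and prove the corresponding stability inequality. It applies to any network, with an error controlled by the training gap (Theorem 4).
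- **Distributional robustness.** We deduce Wasserstein estimates for all $\lambda>0$ (Corollary 5).

Earlier work, including the origin of the tools we use, is discussed in Appendix A.

## 2 Background

**Notation.** A sequence of $n$ tokens in $\mathbb R^d$ is identified with a vector in $\mathbb R^N$, where $N=dn\ge2$. Norms of vectors are Euclidean, so on hidden states they agree with the Frobenius norm used in [1]. The $i$th coordinate of $z$ is $z^{(i)}$, and $e_i$ is the $i$th standard basis vector.

**Output Layers and Losses.** A *head* is an $L$-Lipschitz map $h:\mathbb R^N\to\mathbb R^c$, with $L>0$. For a terminal state $z$ and a target $y\in\mathcal Y$, the model output and the loss are

$$
g(z)=\nabla A(h(z)),\qquad G(z,y)=A(h(z))-\langle y,h(z)\rangle+b(y)\ge0 . \tag{2}
$$

We consider the two tasks of [1].

| Task | $\mathcal Y$ | $A(u)$ | $b(y)$ | $\beta$ |
|---|---|---|---|---|
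| Regression, squared loss | $\mathbb R^c$ | $\frac12\lVert u\rVert^2$ | $\frac12\lVert y\rVert^2$ | $1$ |
| Classification or next-token prediction, cross-entropy ($c\ge2$) | probability simplex | $\log\sum_i \exp u^{(i)}$ | $0$ | $\frac12$ |

In both cases $\nabla A$ is $\beta$-Lipschitz (Appendix B.1), so $g$ is $\beta L$-Lipschitz. Throughout,

$$
\tau=T/\lambda,\qquad \kappa=\beta\tau L^2,\qquad
\mathsf d\big((x_1,y_1),(x_2,y_2)\big)=L\|x_1-x_2\|+\tau L^2\|y_1-y_2\|.
$$

## 3 OT-Transformers

**Model Formulation.** Let $(x,y)$ be a random embedded input and its target. The non-parametric training problem of [1] is to minimize

$$
\mathcal L(f)=\mathbb E\Big[G(X(T),y)+\frac\lambda2\int_0^T\|f(X(t),t)\|^2dt\Big],
\qquad \dot X=f(X,t),\quad X(0)=x. \tag{3}
$$

As in [1], the head is held fixed in the analysis.

**Target-Conditioned Formulation.** The analysis in [1] solves a separate control problem for each target $y$. By Cauchy–Schwarz, a path from $x$ to $z$ has transport cost at least $\|z-x\|^2/(2\tau)$, with equality exactly for constant velocity. The same holds for the forward Euler scheme with any number of steps. The optimal terminal states are therefore the minimizers in the Hopf–Lax formula

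$$
V(x,y)=\min_z F_{x,y}(z),\qquad F_{x,y}(z)=G(z,y)+\frac{\|z-x\|^2}{2\tau}. \tag{4}
$$

An *optimal output* for $(x,y)$ is $\tilde y=g(z)$, where $z$ is any minimizer. For linear heads these are the outputs estimated in [1, Theorem 2]. Theorems 1–3 concern this formulation.

**Label-Blind Formulation.** In an implemented network, a single field $f$ serves all targets. We call such a field *label-blind*. Theorem 4 concerns this formulation.

## 4 Theoretical Analysis

We call a pair $(x_1,y_1)$ **$K$-stable** if (1) holds for every $(x_2,y_2)\in\mathbb R^N\times\mathcal Y$ and every choice of optimal outputs for the two pairs. The second pair may thus be chosen adversarially, at any distance from the first.

**Assumptions and Practical Relevance.** Layer normalization, with the usual positive constant in its denominator, is bounded and Lipschitz. Any locally Lipschitz network applied after it is therefore a head in our sense. This includes multilayer perceptrons and attention-based decoders. For such a head $G(\cdot,y)$ is bounded, so it is convex only if it is constant. Even a final layer normalization followed by a linear map thus lies outside the convex theory.

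**Affine Output Layers.** We first settle the setting of [1].

**Theorem 1.** *Let $h$ be affine and let $\lambda>0$. Every pair is $K_*$-stable, where*

$$
K_*=\begin{cases}\dfrac{\beta}{1+\kappa},&\kappa\le1,\\[2mm] \dfrac{\beta}{2\sqrt\kappa},&\kappa\ge1.\end{cases} \tag{5}
$$

*Over the class of affine $L$-Lipschitz heads, the input coefficient $K_*L$ is optimal. The target coefficient $K_*\tau L^2$ is optimal when $\kappa\le1$, and for all $\kappa$ in classification with $c\ge3$. For regression, the optimal target coefficient is $\kappa/(1+\kappa)$ for all $\kappa$.*

Wherever the theorem of [1] applies, $K_*<1<(1-\tau L^2)^{-1}$. Moreover, $K_*L\le\frac12\sqrt{\beta\lambda/T}$, however large the output weights are. The proof is a short argument in convex analysis (Appendix B.2).

**Stable Forward Propagation.** Without convexity, the optimal output can jump as the input varies. If the data lie on the jumps, no finite $K$ works, so some regularity of the data is needed.

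**Assumption (D).** For almost every $y$, the law of $x$ given $y$ has a locally Lipschitz density $\rho_y$, and

$$
\mathcal I=\mathbb E\|\nabla\log\rho_y(x)\|^2<\infty,\qquad
J=\mathbb E\big[V(x,y)-\inf_zG(z,y)\big]<\infty .
$$

Since $G\ge0$, we have $J\le\mathcal L(f)$ for every $f$. Inputs perturbed by independent $\mathcal N(0,\sigma^2I)$ noise have $\mathcal I\le N/\sigma^2$, by convexity of the Fisher information. We can now state the main result.

**Theorem 2.** *Let $h$ be any $L$-Lipschitz head, let $\lambda>0$, and assume (D). For every $K>2\beta$,*

$$
\mathbb P\big((x,y)\text{ is not $K$-stable}\big)\le
1-\Big(1-\frac{2\beta}{K}\Big)^N+\frac{2\beta}{K}\sqrt{2\tau J\mathcal I}. \tag{6}
$$

*In particular, with $B=N+\sqrt{2\tau J\mathcal I}$, this probability is at most $2\beta B/K$ for every $K>0$.*

The proof is in Appendices B.3 and B.4. It starts the optimal trajectories slightly before time zero. At any input through which such a trajectory passes, the objective (4) grows quadratically away from its minimizer, and this forces stability. Optimal trajectories cannot compress volume quickly, so these inputs carry most of the probability.

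If the head reads only $N'\ge2$ coordinates, such as one class token, the other coordinates do not move. The theorem then applies in $\mathbb R^{N'}$. For general heads, the dependence on dimension in (6) is exact.

**Theorem 3.** *Fix $N\ge2$ and $\lambda,T,L>0$. Consider regression with $c=2$ or classification with $c=3$.*

*(a) For every $K>2\beta$, there is a sequence of heads and data laws satisfying (D) along which $J\mathcal I\to0$ and the left side of (6) tends to $1-(1-2\beta/K)^N$.*

*(b) There is a sequence of heads, data laws satisfying (D), and values of $K$ along which $J\mathcal I\to\infty$ and the left side of (6), divided by $\frac{2\beta}{K}\sqrt{2\tau J\mathcal I}$, tends to $1$.*

The proof is in Appendix B.5.

**Label-Blind and Approximately Trained Models.** Suppose that $x$ and $y$ have finite second moments. Set

$$
m(x)=\mathbb E[y\mid x]\in\mathcal Y,\qquad
\mathcal L_*=\mathbb E\,V(x,m(x))+\mathbb E\big[b(y)-b(m(x))\big].
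$$

Consider any label-blind model $f$, in continuous time or with Euler steps. Let $z_f(x)$ be its terminal state, $\tilde y_f(x)=g(z_f(x))$ its output, and $C_f(x)$ its transport cost. Define its *excess cost* by

$$
\varepsilon_f(x)=G(z_f(x),m(x))+C_f(x)-V(x,m(x)).
$$

The appropriate stability inequality is

$$
\|\tilde y_f(x_1)-\tilde y_f(x_2)\|\le K\big(L\|x_1-x_2\|+\tau L^2\|m(x_1)-m(x_2)\|\big)
+\sqrt{\Gamma\varepsilon_f(x_1)}+\sqrt{\Gamma\varepsilon_f(x_2)}. \tag{7}
$$

**Theorem 4.** *Let $h$ be any $L$-Lipschitz head and let $\lambda>0$.*

*(a) Every label-blind model has $\varepsilon_f\ge0$ and $\mathbb E\,\varepsilon_f=\mathcal L(f)-\mathcal L_*$. The infimum of (3) over bounded label-blind fields that are Lipschitz in space, uniformly in time, equals $\mathcal L_*$.*

*(b) If $h$ is affine, then (7) holds for all $f,x_1,x_2$, with $K=K_*$ and $\Gamma=2\beta$.*

*(c) Suppose that the law of $(x,m(x))$ satisfies (D). Let $K>2\beta$ and $\Gamma=\kappa K$. Then (7) holds for all $f$ and $x_2$, except on a set of $x_1$ whose probability is at most the right side of (6), computed for that law.*

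*(d) Assume nothing about the data beyond second moments. Draw one vector $\xi\sim\mathcal N(0,\sigma^2I)$, independently of the data, and add it to every input, keeping the head fixed. Define $m$, $\varepsilon_f$ and $\mathcal L_*$ for the shifted data. Let $K>2\beta$ and $\Gamma=\kappa K$. Then (7) holds for all $f$ and $x_2$, outside an event in $(\xi,x_1)$ of probability at most*

$$
\frac{2\beta}{K}\Big(N+\frac{\sqrt{2\tau N\,\mathbb E_\xi\mathcal L_*}}{\sigma}\Big).
$$

By (a), the last two terms of (7) vanish almost everywhere for a minimizer. They are small in mean square for any network with a small training gap. The shift in (d) is a frozen random positional encoding, and that part covers discrete tokens and noisy labels. The proof is in Appendix B.6.

**Distributional Robustness.** Let $\mathbf T(x,y)$ be a Borel choice of optimal output. Wasserstein distances use $\mathsf d$ on input-target pairs and the Euclidean metric on outputs.

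**Corollary 5.** *Let $\lambda>0$ and $1\le p<\infty$, and let $\pi,\pi'$ be laws on $\mathbb R^N\times\mathcal Y$. For affine heads,*

$$
W_p(\mathbf T_\sharp\pi,\mathbf T_\sharp\pi')\le K_*W_p(\pi,\pi').
$$

*For classification with any Lipschitz head, if $\pi$ satisfies (D) and $\pi'$ is arbitrary, then*

$$
W_p(\mathbf T_\sharp\pi,\mathbf T_\sharp\pi')\le(1+\sqrt2)\big(B\,W_p(\pi,\pi')\big)^{1/(p+1)}.
$$

The derivation is in Appendix C.

## 5 Examples

### 5.1 The extremal head

The heads in Theorem 3 give the loss a narrow well at each point of a fine cubic lattice. Every input moves to its nearest well, and the outputs of the wells alternate as on a checkerboard. An input is then unstable as soon as one of its $N$ coordinates is close to a wall of its cell. What remains of the cell is a concentric cube whose relative volume tends to $(1-2\beta/K)^N$.

### 5.2 Noisy labels

The conditional mean in (7) cannot be replaced by the observed target. Take regression with $N=2$ and $h(z)=z^{(1)}$, and fix $r>0$. With probability $\frac12$, let $x=(0,0)$ and $y=0$. Otherwise, let $x=(0,r)$, and let $y$ be $0$ or $2$ with equal probability.

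The values of $m$ are $0$ and $1$. The field

$$
f(z,t)=\frac{\tau}{T(1+\tau)}\min\{1,|z^{(2)}|/r\}\,e_1
$$

has zero excess cost at both inputs, so it is a label-blind minimizer. Since (4) is strictly convex here, every minimizer has the outputs $0$ and $\tau/(1+\tau)$.

Both inputs occur with target $0$, and their distance $r$ is arbitrarily small. Hence (1), read with the observed targets, fails for label-blind minimizers for every $\lambda$ and every data-independent $K$.

## 6 Discussion and Summary

Stable forward propagation does not require strong regularization. Convexity makes it hold at every input. Without convexity, it holds outside an exceptional set, whose probability obeys the sharp bound (6).

The results do not show that a particular optimizer achieves a small training gap. The excess cost in (7) is controlled only on average over the data, so (7) does not certify an approximately trained network at an arbitrary input off the data distribution. Finally, Section 5.2 shows that the OT penalty cannot remove the variation of $m$ from the estimate.

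## Appendix A. Related Work

**Stability of Transformers.** The closest result is [1, Theorem 2], and we know of no later improvement of it. The follow-up [2] bounds Wasserstein distances between hidden-state distributions under layer normalization, up to an additive constant. Akman, Saldi and Yüksel [3] point out the convexity and threshold hypotheses of [1]. They avoid them in a different model, with compact state and weight sets, where a per-layer Lipschitz constant is compounded over the depth. For residual networks with a transport penalty, Karkar et al. [4] obtain Hölder regularity from the regularity theory of optimal maps.

**Convex Analysis.** For a convex loss, the minimizer in (4) is a proximal point. Moreau's nonexpansiveness theorem [6] already removes the threshold, with a suboptimal constant. Theorem 1 adds the exact constants. It uses the classical co-coercivity inequality [7] and Böhning's bound on the softmax Hessian [8].

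**Measure Estimates.** Proposition 6 below is a quantitative statement in the spirit of Alexandrov's theorem on second derivatives of convex functions. Its first two steps are the sliding-paraboloid method [9, 10], written in terms of trajectories; compare the volume expansion in [10, Lemma 3.2]. Related estimates include Lin's $W^{2,\varepsilon}$ bound [11] and Słodkowski's density estimate (see [12]). What we add is the weighted estimate in terms of the training objective and Fisher information, and the resulting output bound with optimal constants.

Carlier, Delalande and Mérigot [13] bound the near-singular sets of a convex function. They deduce that pushforward by its gradient is $\frac13$-Hölder in $W_2$. The exponent in Corollary 5 for $p=2$ is theirs. They assume a bounded density on a ball, and their singular-set integral estimate carries a factor exponential in the dimension. Under the different hypothesis (D), our constant is of order $B^{1/3}$.

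**Other Ideas.** Random linear perturbations are used to stabilize nonconvex minimizers in online learning [14], and the shift in Theorem 4(d) plays that role. The construction for Theorem 4(a), which compresses cells and then steers them, follows an idea from neural ODE controllability [15]. Here we also track its kinetic energy.

## Appendix B. Proofs of Theorems

### B.1 Preliminaries

In both tasks, $0\preceq\nabla^2A\preceq\beta I$. For classification, $\langle v,\nabla^2A(u)v\rangle$ is the variance of the coordinates of $v$ under the softmax weights. It is therefore at most

$$
\tfrac14\big(\max_iv^{(i)}-\min_iv^{(i)}\big)^2\le\tfrac12\|v\|^2 .
$$

Every convex function $A$ on $\mathbb R^c$ with $\beta$-Lipschitz gradient satisfies [7, Theorem 2.1.5]

$$
A(u')-A(u)-\langle\nabla A(u),u'-u\rangle\ge\frac1{2\beta}\|\nabla A(u')-\nabla A(u)\|^2. \tag{8}
$$

The function $F_{x,y}$ is continuous and coercive. Comparison with $z=x$ shows that its minimizers satisfy

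$$
\|z-x\|^2\le2\tau G(x,y). \tag{9}
$$

Thus the minimizers are locally bounded and have closed graph, and $V$ is continuous. In particular there is a Borel selection $S(x,y)$, for example the lexicographically smallest minimizer. The pairs that are not $K$-stable form a projection of a $\sigma$-compact set, and hence a Borel set.

### B.2 Affine Output Layers

**Proof of Theorem 1.** Write $h(z)=\psi z+h_0$, with $\|\psi\|\le L$. The unique minimizer of (4) is characterized by

$$
z+\tau\psi^\top\tilde y=x+\tau\psi^\top y,\qquad \tilde y=g(z). \tag{10}
$$

For two pairs, put $v=\tilde y_1-\tilde y_2$ and $w=x_1-x_2+\tau\psi^\top(y_1-y_2)$. Add (8) to the same inequality with its arguments exchanged, and then use (10). This gives

$$
\beta^{-1}\|v\|^2\le\langle v,\psi(z_1-z_2)\rangle=\langle\psi^\top v,w\rangle-\tau\|\psi^\top v\|^2 .
$$

If $v\ne0$, let $\ell=\|\psi^\top v\|/\|v\|\in[0,L]$. Then

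$$
\|v\|\le\frac{\beta\ell}{1+\beta\tau\ell^2}\|w\|.
$$

The fraction is maximized at $\ell_*=\min\{L,(\beta\tau)^{-1/2}\}$, where it equals $K_*L$. This proves $K_*$-stability.

For regression, (10) gives

$$
\tilde y=(I+\tau\psi\psi^\top)^{-1}(\psi x+h_0+\tau\psi\psi^\top y).
$$

The matrix acting on $y$ has norm at most $\kappa/(1+\kappa)$, with equality if $\|\psi\|=L$.

For the remaining optimality claims, take $h(z)=h_0+\ell z^{(1)}\nu$, where $\ell\le L$ and $\|\nu\|=1$. In classification, also take $\nu\perp\mathbf 1$. Put $y_0=\nabla A(h_0)$ and $H=\nabla^2A(h_0)$. For small $\alpha,\gamma$, the pair $(\alpha e_1,y_0+\gamma\nu)$ is admissible. By (10), its minimizer is $\zeta e_1$, where

$$
\zeta+\tau\ell\langle\nu,\nabla A(h_0+\ell\zeta\nu)-y_0\rangle=\alpha+\tau\ell\gamma .
$$

The implicit function theorem gives

$$
\tilde y-y_0=\frac{\ell H\nu}{1+\tau\ell^2\langle\nu,H\nu\rangle}(\alpha+\tau\ell\gamma)+o(|\alpha|+|\gamma|). \tag{11}
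$$

In regression $H=I$, and we let $q$ be any unit vector. In classification, take $h_0=(0,0,-a,\dots,-a)$ and $q=(e_1-e_2)/\sqrt2$. Then $H\to\beta qq^\top$ as $a\to\infty$, with equality if $c=2$.

With $\nu=q$ and $\ell=\ell_*$, the vector coefficient in (11) has limiting norm $K_*L$. So the input coefficient is optimal. If $\kappa\le1$, then $\ell_*=L$, and the target coefficient is optimal too.

For classification with $c\ge3$, choose instead $\ell=L$ and a unit vector $\nu\perp\mathbf1$ with $\langle\nu,q\rangle=\ell_*/L$. The limiting norm is again $K_*L$, and it now multiplies $\alpha+\tau L\gamma$. Both coefficients are therefore optimal for every $\kappa$. ∎

### B.3 Quadratic Growth at Most Inputs

For $s\in(0,1)$, let $\Sigma_s$ be the set of pairs $(x,y)$ for which some $z$ satisfies

$$
F_{x,y}(z')\ge F_{x,y}(z)+\frac{s}{2\tau}\|z'-z\|^2\qquad\text{for all }z'\in\mathbb R^N. \tag{12}
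$$

Such a $z$ is the unique minimizer. By (9) and continuity, $\Sigma_s$ is closed.

**Proposition 6.** *Fix $y$, and put $U(x)=V(x,y)-\inf_zG(z,y)$ and $\Sigma=\{x:(x,y)\in\Sigma_s\}$. Every locally Lipschitz probability density $\rho$ on $\mathbb R^N$ satisfies*

$$
\int_\Sigma\rho\,dx\ge(1-s)^N-s\int\sqrt{2\tau U}\,\|\nabla\rho\|\,dx. \tag{13}
$$

**Proof.** Denote the last integral by $\mathcal A$. We may assume that it is finite. For $r>0$ and $t\in[0,s]$, define

$$
F_x^r(z)=G(z,y)-\inf G(\cdot,y)+\frac{\|z-x\|^2}{2r},\qquad \tau_t=\frac{1-t}{1-s}\,\tau .
$$

Then $\tau_t\ge\tau_s=\tau$ and $U(x)=\min F_x^\tau$. Let $Z(w)$ be a Borel selection of minimizers of $F_w^{\tau_0}$, and set

$$
P_t(w)=(1-t)w+tZ(w).
$$

*Step 1: growth along a trajectory.* Let $z=Z(w)$ and $x=P_t(w)$. Expanding the squares gives, for every $z'$,

$$
\|z'-x\|^2-\|z-x\|^2=(1-t)\big(\|z'-w\|^2-\|z-w\|^2\big)+t\|z'-z\|^2 .
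$$

Since $\tau_t=(1-t)\tau_0$, it follows that

$$
F_x^{\tau_t}(z')-F_x^{\tau_t}(z)
=F_w^{\tau_0}(z')-F_w^{\tau_0}(z)+\frac{t\|z'-z\|^2}{2\tau_t}
\ge\frac{t\|z'-z\|^2}{2\tau_t}.
$$

Taking $t=s$ shows that

$$
P_s(\mathbb R^N)\subset\Sigma. \tag{14}
$$

For every $t\in[0,s]$, the same inequality shows that $z$ minimizes $F_x^{\tau_t}$. Hence

$$
\|z-x\|^2\le2\tau_t\min F_x^{\tau_t}\le2\tau_tU(x).
$$

Because $z-x=(1-t)(z-w)$, we obtain

$$
\|Z(w)-w\|\le\sqrt{\frac{2\tau U(P_t(w))}{(1-s)(1-t)}}. \tag{15}
$$

*Step 2: volume.* Compare $Z(w)$ with $Z(w')$ in each of the two minimization problems and add the inequalities. This gives $\langle Z(w)-Z(w'),w-w'\rangle\ge0$, and therefore

$$
\|P_t(w)-P_t(w')\|\ge(1-t)\|w-w'\|.
$$

So $P_t$ is injective, and its inverse is $(1-t)^{-1}$-Lipschitz on its range. Such a Lipschitz map multiplies Lebesgue outer measure by at most $(1-t)^{-N}$. Thus $|P_t^{-1}(E)|\le(1-t)^{-N}|E|$ for Borel sets $E$. Equivalently,

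$$
\int\phi(P_t(w))\,dw\le(1-t)^{-N}\int\phi(x)\,dx\qquad\text{for all Borel }\phi\ge0. \tag{16}
$$

*Step 3: the density.* By Rademacher's theorem, $\rho$ is differentiable off a null set. By (16) and Fubini's theorem, for almost every $w$ the point $P_t(w)$ avoids that set for almost every $t$. For such $w$, the chain rule applied to the Lipschitz function $t\mapsto\rho(P_t(w))$ gives

$$
\rho(w)\le\rho(P_s(w))+\int_0^s\|\nabla\rho(P_t(w))\|\,\|Z(w)-w\|\,dt .
$$

Integrate in $w$. For the first term on the right, use (14) and then (16) with $\phi=\rho\mathbf1_\Sigma$. For the second, use (15) and then (16) with $\phi=\sqrt{2\tau U}\|\nabla\rho\|$. The result is

$$
1\le(1-s)^{-N}\int_\Sigma\rho\,dx+\frac{\mathcal A}{\sqrt{1-s}}\int_0^s(1-t)^{-N-1/2}dt .
$$

Evaluating the last integral and multiplying by $(1-s)^N$ yields

$$
\int_\Sigma\rho\,dx\ge(1-s)^N-\mathcal A\,\frac{1-(1-s)^{N-1/2}}{N-1/2}.
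$$

Since $N-\frac12\ge1$, Bernoulli's inequality bounds the fraction by $s$. ∎

### B.4 Stable Forward Propagation

**Lemma 7.** *Let $K>2\beta$ and $s=2\beta/K$. Let $(x_1,y_1)\in\Sigma_s$ have minimizer $z_1$. If $F_{x_2,y_2}(z_2)\le V(x_2,y_2)+\varepsilon$, then*

$$
\|g(z_1)-g(z_2)\|\le K\,\mathsf d\big((x_1,y_1),(x_2,y_2)\big)+\sqrt{\kappa K\varepsilon}.
$$

**Proof.** Write $F_i=F_{x_i,y_i}$, $r=\|z_1-z_2\|$ and $\Delta=\|x_1-x_2\|+\tau L\|y_1-y_2\|$. By (2),

$$
(F_1-F_2)(z)=\tau^{-1}\langle x_2-x_1,z\rangle+\langle y_2-y_1,h(z)\rangle+\text{const}.
$$

This function is $(\Delta/\tau)$-Lipschitz. By (12),

$$
\frac{sr^2}{2\tau}\le F_1(z_2)-F_1(z_1)\le F_2(z_2)-F_2(z_1)+\frac{r\Delta}{\tau}\le\varepsilon+\frac{r\Delta}{\tau}.
$$

Hence $r\le2\Delta/s+\sqrt{2\tau\varepsilon/s}$. Multiplying by the Lipschitz constant $\beta L$ of $g$ gives the claim. ∎

**Proof of Theorem 2.** Let $s=2\beta/K$. By Lemma 7 with $\varepsilon=0$, every pair in $\Sigma_s$ is $K$-stable.

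Apply Proposition 6 to each $\rho_y$ and average over $y$. The gradient of $\rho_y$ vanishes wherever it exists on $\{\rho_y=0\}$. Therefore

$$
\begin{aligned}
\mathbb P\big((x,y)\notin\Sigma_s\big)
&\le1-(1-s)^N+s\sqrt{2\tau}\;\mathbb E\Big[\sqrt{V(x,y)-\inf G(\cdot,y)}\;\|\nabla\log\rho_y(x)\|\Big]\\
&\le1-(1-s)^N+s\sqrt{2\tau J\mathcal I},
\end{aligned} \tag{17}
$$

by Cauchy–Schwarz. This proves (6). The bound $2\beta B/K$ follows from $1-(1-s)^N\le Ns$, and it is trivial for $K\le2\beta$. ∎

### B.5 Optimality

**Proof of Theorem 3.**

*Step 1: the head.* Choose $\eta\in(0,L)$, $a\ge1$ and $\delta>0$ with

$$
\delta\big(L^2+\sqrt N/\tau\big)<\eta . \tag{18}
$$

Put $L'=\sqrt{L^2-\eta^2}$. Let $R(z)$ be the distance from $z$ to $\delta\mathbb Z^N$, so that $R\le\delta\sqrt N/2$. Define

$$
u(z)=L'\sum_{k\in\mathbb Z^N}(-1)^{k^{(1)}+\dots+k^{(N)}}\big(\delta/2-\|z-\delta k\|\big)_+,\qquad v(z)=a+\eta R(z).
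$$

The summands are supported on balls with disjoint interiors and vanish on their boundaries. So $u$ is $L'$-Lipschitz, and $|u|=L'(\delta/2-R)_+$.

For regression, take $h=(u,v)$ and the target $y=0$. For classification, take $h=(u/\sqrt2,-u/\sqrt2,-v)$ and $y=e_3$. Both heads are $L$-Lipschitz. The loss is $G(z,y)=\Psi(u(z),v(z))$, where, respectively,

$$
\Psi(u,v)=\tfrac12(u^2+v^2),\qquad \Psi(u,v)=\log\big(1+2e^v\cosh(u/\sqrt2)\big).
$$

In both cases $\Psi$ is even in $u$, $|\partial_u\Psi|\le|u|$, and $\partial_v\Psi\ge\frac12$ for $v\ge1$.

*Step 2: the minimizers.* At every lattice point the loss equals $G_0=\Psi(L'\delta/2,a)$. Since $0\le L'\delta/2-|u|\le L'R$, the derivative bounds give

$$
G(z,y)\ge G_0+\tfrac12(\eta-L^2\delta)R(z).
$$

In particular $\inf G(\cdot,y)=G_0$. Also,

$$
\|z-x\|^2\ge(R(x)-R(z))^2\ge R(x)^2-\delta\sqrt N\,R(z).
$$

Combining the two inequalities,

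$$
F_{x,y}(z)\ge G_0+\frac{R(x)^2}{2\tau}+\frac12\Big(\eta-L^2\delta-\frac{\delta\sqrt N}{\tau}\Big)R(z).
$$

By (18), the minimizers are exactly the lattice points nearest to $x$. For data with this fixed target, it follows that

$$
2\tau J=\mathbb E\,R(x)^2\le N\delta^2/4. \tag{19}
$$

*Step 3: the unstable inputs.* The outputs at two adjacent lattice points are at a fixed distance, which we write as $\theta\beta L\delta$. Here $\theta\le1$, because $g$ is $\beta L$-Lipschitz. For regression, $\theta=L'/L$. For classification,

$$
\theta\beta L\delta=\frac{2\sqrt2\sinh r}{2\cosh r+e^{-a}},\qquad r=\frac{L'\delta}{2\sqrt2}.
$$

In both cases $\theta\to1$ as $\eta\to0$ and $a\to\infty$, subject to (18).

Suppose that some coordinate of $x$ is at distance $t<\theta\beta\delta/K$ from $\delta(\mathbb Z+\frac12)$. Let $z_1$ be a lattice point nearest to $x$. Moving that coordinate by $t$ gives an input $x_2$ on a wall of the cell of $z_1$. A neighbor $z_2$ of $z_1$ is then a minimizer for $x_2$, and

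$$
\|g(z_1)-g(z_2)\|=\theta\beta L\delta>KL\|x-x_2\|.
$$

So $(x,y)$ is not $K$-stable.

*Step 4: part (a).* Let $x\sim\mathcal N(0,\sigma^2I)$ and let $\sigma\to\infty$. Then $\mathcal I=N/\sigma^2$, so $J\mathcal I\to0$ by (19). The coordinates of $x$ are independent and become uniform modulo $\delta$. By Step 3, the lower limit of the probability of instability is at least $1-(1-2\theta\beta/K)^N$. Let $\theta\to1$ along a diagonal sequence. Theorem 2 supplies the matching upper limit.

*Step 5: part (b).* Let the coordinates of $x$ be independent, each with density $t\mapsto(2\sigma)^{-1}e^{-|t-\delta/2|/\sigma}$. Take $K=\sigma^{-2}$ and let $\sigma\to0$. Then $\mathcal I=N/\sigma^2$, and $2\tau J\to N\delta^2/4$ by (19). Hence $J\mathcal I\to\infty$ and

$$
\frac{2\beta}{K}\sqrt{2\tau J\mathcal I}\sim\beta N\delta\sigma .
$$

The other term of (6) is $O(\sigma^2)$. By Step 3, the probability of instability is at least

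$$
\mathbb P\Big(\min_i|x^{(i)}-\delta/2|<\theta\beta\delta/K\Big)=1-e^{-\theta\beta N\delta\sigma}\sim\theta\beta N\delta\sigma .
$$

Again let $\theta\to1$ along a diagonal sequence, and use Theorem 2 for the upper limit. ∎

### B.6 Label-Blind Training

**Proof of Theorem 4(a).** Since $C_f(x)\ge\|z_f(x)-x\|^2/(2\tau)$, we have

$$
0\le F_{x,m(x)}(z_f(x))-V(x,m(x))\le\varepsilon_f(x). \tag{20}
$$

The function $G(z,y)-b(y)$ is affine in $y$, and $z_f$ depends only on $x$. Conditioning on $x$ therefore gives $\mathcal L(f)=\mathcal L_*+\mathbb E\,\varepsilon_f$.

It remains to approach $\mathcal L_*$ by Lipschitz fields. The difficulty is that the optimal straight paths of different inputs may collide.

Let $\mu$ be the law of $x$. For $\varphi\in L^2(\mu;\mathbb R^N)$, put

$$
\mathcal E(\varphi)=\mathbb E\big[G(x+\varphi(x),y)+\|\varphi(x)\|^2/(2\tau)\big].
$$

This functional is continuous, because

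$$
|G(z,y)-G(z',y)|\le C(1+\|z\|+\|z'\|+\|y\|)\|z-z'\|.
$$

By (9), the function $\varphi_*(x)=S(x,m(x))-x$ lies in $L^2(\mu)$, and $\mathcal E(\varphi_*)=\mathcal L_*$. By density, it suffices to fix a continuous, compactly supported $\varphi$ and to construct fields $f_k$ with $\mathcal L(f_k)\to\mathcal E(\varphi)$.

*Choice of cells.* For $k\ge2$, take a grid of cubes of diameter $k^{-2}$ whose faces are $\mu$-null. Choose finitely many of its open cubes $O_i$, with centers $a_i$, and compact sets $Q_i\subset O_i$ with $\mu(\bigcup_iQ_i)\ge1-1/k$. Let $\chi_i\in C_c^\infty(O_i;[0,1])$ equal $1$ on $Q_i$.

Choose vectors $v_i$ with $\|v_i-\varphi(a_i)\|\le1/k$ such that, for $i\ne j$, the difference $v_i-v_j$ is not a multiple of $a_i-a_j$. Since $N\ge2$, this excludes only a null set of choices. The points $a_i+\gamma v_i$ are then distinct for every $\gamma\in[0,1]$. By compactness, they remain at least $4r$ apart for some $r\in(0,1)$.

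*Compression.* On $[0,T/k)$, let $\alpha(t)$ decrease affinely from $1$ to $r$, and set

$$
f_k(z,t)=\dot\alpha\sum_i\frac{z-a_i}{\alpha}\,\chi_i\Big(a_i+\frac{z-a_i}{\alpha}\Big).
$$

The $i$th summand is supported in $O_i$, so $\|f_k\|\le1/(kT)$. A point $x\in Q_i$ follows the path $a_i+\alpha(t)(x-a_i)$.

*Translation.* On $[T/k,T]$, let $\gamma(t)$ increase affinely from $0$ to $1$. Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on the unit ball and supported in the open ball of radius $2$. Set

$$
f_k(z,t)=\dot\gamma\sum_iv_i\,\chi\Big(\frac{z-a_i-\gamma v_i}{r}\Big).
$$

The summands again have disjoint supports. A point that started at $x\in Q_i$ follows the path $a_i+r(x-a_i)+\gamma(t)v_i$.

*Passage to the limit.* Each $f_k$ is Lipschitz in space, uniformly in time. By uniform continuity of $\varphi$, we have, uniformly on $\bigcup_iQ_i$,

$$
z_{f_k}(x)=x+\varphi(x)+o(1),\qquad C_{f_k}(x)=\|\varphi(x)\|^2/(2\tau)+o(1).
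$$

So the integrand in (3) converges in probability to the integrand of $\mathcal E(\varphi)$. Moreover, $\|f_k\|\le2(1+\sup\|\varphi\|)/T$ everywhere. The integrands are thus dominated by $C(1+\|x\|^2+\|y\|^2)$, with $C$ independent of $k$. Hence $\mathcal L(f_k)\to\mathcal E(\varphi)$. ∎

**Proof of Theorem 4(b).** Let $F=F_{x,m(x)}$, and let $z_*$ be its minimizer. Since $\nabla F(z_*)=0$ and $h$ is affine,

$$
F(z)-F(z_*)=A(h(z))-A(h(z_*))-\langle g(z_*),h(z)-h(z_*)\rangle+\frac{\|z-z_*\|^2}{2\tau}.
$$

By (8) and (20), $\|\tilde y_f(x)-g(z_*)\|^2\le2\beta\varepsilon_f(x)$. Use this at $x_1$ and at $x_2$, and apply Theorem 1 to the pairs $(x_i,m(x_i))$. ∎

**Proof of Theorem 4(c).** Let $s=2\beta/K$, and suppose that $(x_1,m(x_1))\in\Sigma_s$, with minimizer $z_1$. By (20), Lemma 7 applies to the state $z_f(x_i)$ and the pair $(x_i,m(x_i))$, for $i=1,2$. It gives

$$
\|\tilde y_f(x_i)-g(z_1)\|\le K\,\mathsf d\big((x_1,m(x_1)),(x_i,m(x_i))\big)+\sqrt{\kappa K\varepsilon_f(x_i)}.
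$$

Adding the two inequalities gives (7). The probability that $(x_1,m(x_1))\notin\Sigma_s$ is bounded by (17), applied to the law of $(x,m(x))$. ∎

**Proof of Theorem 4(d).** Let $m_0$ be the conditional mean for the unshifted data, so that $m(x+\xi)=m_0(x)$. As in (c), it suffices to bound the probability that $(x+\xi,m_0(x))\notin\Sigma_s$.

Condition on $x$. Apply Proposition 6 with the target $m_0(x)$ and the density of $\mathcal N(x,\sigma^2I)$, whose Fisher information is $N/\sigma^2$. Then average over $x$, using $U\le V$ and Cauchy–Schwarz. The probability is at most

$$
sN+\frac s\sigma\sqrt{2\tau N\,\mathbb E\,V(x+\xi,m_0(x))}.
$$

Since $b$ is convex, Jensen's inequality gives $\mathbb E[b(y)-b(m_0(x))]\ge0$. Hence $\mathbb E\,V(x+\xi,m_0(x))\le\mathbb E_\xi\mathcal L_*$. ∎

## Appendix C. Derivation of Distributional Robustness

**Proof of Corollary 5.** Let $w=W_p(\pi,\pi')$. We may assume that $0<w<\infty$. Take an optimal coupling of $\pi$ and $\pi'$, and apply $\mathbf T$ to both components. For affine heads, the claim follows from Theorem 1.

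In classification, $2\beta=1$, and any two outputs are at distance at most $\sqrt2$. Split the expectation according to whether the first pair is $K$-stable. By Theorem 2, for every $K>0$,

$$
W_p^p(\mathbf T_\sharp\pi,\mathbf T_\sharp\pi')\le K^pw^p+2^{p/2}B/K .
$$

With $K=B^{1/(p+1)}w^{-p/(p+1)}$, the right side equals $(1+2^{p/2})(Bw)^{p/(p+1)}$. Take $p$th roots and use $(1+2^{p/2})^{1/p}\le1+\sqrt2$. ∎
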